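\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{properties}{Properties}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\mada}{m_{\mathrm{Ada}}}
\DeclareMathOperator{\conv}{conv}

\title{The Sample Complexity of AdaBoost at Every Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H{\o}gsgaard, Larsen and Ritzert showed that AdaBoost may need $\Omega(d\ln(1/\eps)/(\gamma^2\eps))$ samples to reach error $\eps$, given a weak learner with advantage $\gamma$ and VC-dimension $d$. H{\o}gsgaard recently proved a matching upper bound. The lower bound, however, stops at $\eps=\exp(-\exp(\Theta(d)))$. We extend it to all smaller $\eps$ and match the extension to within a factor $O(\ln(1/\gamma))$. The known formula turns out to fail there. Its factor $\ln(1/\eps)$ stops growing at the dual VC-dimension of the weak hypotheses, and as $\eps\to0$ the sample complexity is $d\ln(1/\eps)/(\gamma\eps)$ up to a factor $O(\ln(1/\gamma))$, with $\gamma$ in place of $\gamma^2$. The lower bound of this order holds even if the weak learner always returns a best hypothesis, however it breaks ties.
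\end{abstract}

\section{Introduction}\label{sec:intro}

AdaBoost \cite{FS97} turns a \emph{weak learner}, whose hypotheses beat random guessing by an advantage $\gamma$, into a \emph{strong learner}, whose error falls below any target $\eps$ given enough data. It calls the weak learner on successive reweightings of the training set and returns a weighted vote of the answers. We ask how many samples it needs.

Suppose that the weak hypotheses come from a set $\Hyp$ of VC-dimension $d=\Omega(\ln(1/\gamma))$. At constant confidence, the best weak-to-strong learners use $\Theta(d/(\gamma^2\eps))$ samples \cite{LR22}. H{\o}gsgaard, Larsen and Ritzert \cite{HLR23} proved that the worst-case sample complexity of AdaBoost is larger:
\begin{equation}\label{eq:oldlower}
\mada(\eps)=\Omega\left(\frac{d\ln(1/\eps)}{\gamma^2\eps}\right)\qquad\text{provided that }\eps\ge\exp(-\exp(\Omega(d))).
\end{equation}
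H{\o}gsgaard \cite{Hog26} then showed, for all $\eps\le1/2$, that
\begin{equation}\label{eq:oldupper}
\mada(\eps)=O\left(\frac{d\ln(1/\eps)}{\gamma^2\eps}\right).
\end{equation}
This settles the problem where \eqref{eq:oldlower} applies, but not when $d$ and $\gamma$ are fixed and $\eps$ tends to zero. In that limit, the only lower bound with a factor $\ln(1/\eps)$ that we know of is $\Omega(d\ln(1/\eps)/\eps)$, which AdaBoost inherits when its weak learner returns a bad consistent hypothesis \cite{AO07}. The coefficient of $\ln(1/\eps)/\eps$ could thus be anywhere between $d$ and $d/\gamma^2$.

Our main result is a lower bound with no restriction on how small $\eps$ is, together with a nearly matching upper bound. Both involve the \emph{dual VC-dimension} $d^*$ of $\Hyp$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for all $0<\gamma,\eps\le1/C$ and all positive integers $d,d^*$ with $\min\{d,d^*\}\ge C\ln(dd^*/\gamma)$. In the worst case over $\gamma$-weak learners whose hypothesis set has VC-dimension at most $d$ and dual VC-dimension at most $d^*$,
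\begin{align}
\mada(\eps)&=\Omega\left(\frac{d\min\{\ln(1/\eps),\,d^*\}}{\gamma^2\eps}+\frac{d\ln(1/\eps)}{\gamma\eps}\right),\label{eq:lower}\\
\mada(\eps)&=O\left(\frac{d\min\{\ln(1/\eps),\,d^*\}}{\gamma^2\eps}+\frac{d\ln(1/\eps)\ln(1/\gamma)}{\gamma\eps}\right).\label{eq:upper}
\end{align}
The second term of \eqref{eq:lower} holds even for weak learners that exactly minimize the weighted training error, whatever their tie-breaking rule.
\end{theorem}

The sample complexity therefore passes through three phases, of which only the first was known.
\begin{center}
\begin{tabular}{ll}
\toprule
Range of $\ln(1/\eps)$ & Value of $\eps\cdot\mada(\eps)$\\
\midrule
up to $d^*$ & $\Theta(d\ln(1/\eps)/\gamma^2)$\\
from $d^*$ to $d^*/(\gamma\ln(1/\gamma))$ & $\Theta(dd^*/\gamma^2)$\\
from $d^*/\gamma$ on & $d\ln(1/\eps)/\gamma$, up to a factor $O(\ln(1/\gamma))$\\
\bottomrule
\end{tabular}
\end{center}
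In the setting of \cite{HLR23,Hog26}, where only the VC-dimension is restricted, we get the following.

\begin{corollary}\label{cor:main}
Let $\gamma,\eps\le1/C'$ and $d\ge C'\ln(1/\gamma)$ for a large universal constant $C'$. In the worst case over hypothesis sets of VC-dimension at most $d$, the bound \eqref{eq:lower} holds with $d^*$ replaced by $2^{\Omega(d)}$, and \eqref{eq:upper} holds with $d^*$ replaced by $2^d$.
\end{corollary}

The corollary contains \eqref{eq:oldlower} and shows that a doubly exponential restriction on $\eps$ is necessary for it. For small $\eps$, it raises the known lower bound by a factor of order $1/\gamma$ and lowers \eqref{eq:oldupper} by a factor of order $1/(\gamma\ln(1/\gamma))$. We do not close the remaining gap of $\ln(1/\gamma)$.

Our lower bounds hold for any number of rounds. Like \eqref{eq:oldlower}, they extend to other voting algorithms that always query the weak learner on the whole training set. Unlike \cite{HLR23}, we assume nothing about how the voting weights are chosen, and one instance defeats all of these algorithms at once. The upper bound holds for every voting classifier with margins $\Omega(\gamma)$.

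After fixing notation and discussing related work, we outline the arguments in Section~\ref{sec:overview}. Section~\ref{sec:main} proves the results from two lemmas, which are established in Section~\ref{sec:lemmas}.

\subsection{Preliminaries and Notation}\label{sec:prelim}

A training set $S$ consists of $m$ independent draws from a distribution $\dist$ on a domain $\Xs$, labeled by a concept $c\colon\Xs\to\{-1,1\}$. As in the formal results of \cite{HLR23,Hog26}, a \emph{$\gamma$-weak learner} $\W$ receives a finitely supported distribution $Q$ on labeled points and returns $h\in\Hyp\subseteq\{-1,1\}^{\Xs}$ with $\E_{x\sim Q}[c(x)h(x)]\ge2\gamma$. A learner is \emph{exhaustive} if it always returns a maximizer of this expectation over $\Hyp$.

A \emph{voting classifier} is an element $f$ of the convex hull $\conv(\Hyp)$. Its \emph{margin} at $x$ is $c(x)f(x)$ and its error is $\Loss_\dist(f)=\Pr_{x\sim\dist}[c(x)f(x)\le0]$. Tied votes thus count as errors. Our results also hold if ties go to a fixed label, since the lower bounds use a constant concept, which may be negated along with $\Hyp$. We make the customary measurability assumptions.

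AdaBoost starts from the uniform distribution $Q_1$ on the $m$ examples. In round $t$ it obtains $h_t=\W(Q_t)$, with error $e_t$ under $Q_t$, and sets
\[
w_t=\tfrac12\ln\frac{1-e_t}{e_t},\qquad Q_{t+1}(x)\propto Q_t(x)\exp(-w_tc(x)h_t(x)).
\]
After $T$ rounds it outputs $\sum_tw_th_t/\sum_tw_t$. If some $e_t$ is zero, it outputs $h_t$. For $m\ge2$ and $T\ge\gamma^{-2}\ln m$, all training margins of the output are at least $\gamma/2$; see \cite{SFBL98} and \cite[Lemma~2]{Hog26}. Fix any such choice $T=T(m)$. We define $\mada(\eps)$ as the least $m_0$ such that AdaBoost has error at most $\eps$ with probability at least $1/2$, for all $m\ge m_0$ and all $\Xs,c,\dist,\Hyp,\W$ with the given parameters.

The \emph{dual VC-dimension} of $\Hyp$ is the largest $t$ for which there are $h_1,\dots,h_t\in\Hyp$ such that $(h_1(x),\dots,h_t(x))$ takes all $2^t$ values as $x$ varies. It is less than $2^{d+1}$ \cite{Ass83}. We use three standard facts about a family $\mathcal R$ of subsets of a finite set. Let $\mathcal R$ have VC-dimension at most $v\ge1$, let $\mu$ be a probability measure, and let $\eta,\rho\in(0,1/2]$.
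\begin{itemize}
\item \emph{Sauer's lemma.} $\mathcal R$ has at most $(en/v)^v$ traces on any $n\ge v$ points. It follows that the symmetric differences of members of $\mathcal R$ have VC-dimension $O(v)$.
\item \emph{Nets} \cite{HW87,BEHW89}. Some set of $O((v/\eta)\ln(1/\eta))$ points meets every $A\in\mathcal R$ with $\mu(A)>\eta$.
\item \emph{Relative approximations} \cite{LLS01,HS11}. The uniform measure $\hat\mu$ on some multiset of $O(v\ln(1/\eta)/(\rho^2\eta))$ points satisfies $|\hat\mu(A)-\mu(A)|\le\rho(\mu(A)+\eta)$ for all $A\in\mathcal R$.
\end{itemize}

\subsection*{Related Work}

Upper bounds for AdaBoost usually come from margin bounds, starting with \cite{SFBL98,Bre99}. These were sharpened for VC classes by H{\o}gsgaard and Larsen \cite{HL25} and H{\o}gsgaard \cite{Hog26}, and for finite classes by Larsen and Schalburg \cite{LS25}. In all of them, the logarithm that grows with the sample size is multiplied by $\gamma^{-2}$. Lower bounds for margin-based generalization were given by Gr{\o}nlund et al.\ \cite{GKLMN19} using finite random hypothesis sets, which also underlie \cite{HLR23}.

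Alon et al.\ \cite{AGHM21} introduced the $\gamma$-VC dimension and showed that simple hypothesis sets allow a better dependence on $\gamma$. Da Cunha, Larsen and Zou \cite{CLZ26} proved that this parameter characterizes optimal weak-to-strong learning, up to a constant rescaling of $\gamma$. They also proved that its worst-case value is $\Theta(d/\gamma^2)$ once $d=\Omega(\ln(1/\gamma))$. Substituting it for $d/\gamma^2$ in \eqref{eq:oldupper} would therefore not give \eqref{eq:upper}.

Two older ideas are important here. Moran and Yehudayoff \cite{MY16} used the dual VC-dimension to replace a vote by one whose size is independent of the sample size. Coupon-collector instances in which a hypothesis errs on a few unsampled points are the standard way to prove logarithmic lower bounds for consistent and proper learners \cite{AO07,BHMZ20}.

\section{Proof Overview}\label{sec:overview}

Both lower bounds use the all-ones concept. Following \cite{HLR23}, they place the errors on points that the sample misses although their probability is well above $1/m$.

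\paragraph{The first term.}
We keep the plan of \cite{HLR23}, in which the weak learner identifies a set $Z$ of about $d/\gamma^2$ unsampled points and returns random hypotheses that lean the wrong way on $Z$. We draw all hypotheses with a positive bias of order $\gamma$. Rejection sampling then extracts a subfamily whose bias is reversed on $Z$. A small-ball argument shows that \emph{every} vote over this subfamily errs on a constant fraction of $Z$, so the voting weights need no analysis. Keeping the domain size below $2^{d^*}$ bounds the dual VC-dimension and caps the logarithmic gain at $d^*$.

\paragraph{The second term.}
Arrange about $1/\gamma$ cells on a cycle and take hypotheses that are positive on just over half of it. This is a circular form of the alternating example for thresholds; compare \cite{AGHM21}. In addition, force each hypothesis to err on about $d$ points of its first cell, which it may choose. An exhaustive learner puts these errors on unsampled points, where they cost nothing. The cycle is balanced so that each chosen point is misclassified by the final vote unless the whole opposite cell is. This gives about $d/\gamma$ errors, and the cells may be arbitrarily large.

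\paragraph{The upper bound.}
Pool the sample with a ghost sample and let $Z$ be a set of points where a vote $f$ errs. There is a set $Y$ of $O((d/\gamma)\ln(1/\gamma))$ points such that hypotheses that agree on $Y$ disagree on at most a small multiple of $\gamma|Z|$ points of $Z$. Describe $f$ by $Y$ and by the values on $Y$ of the voters in a sparse approximation of $f$. Naming $Y$ takes about $|Y|\ln m$ bits. The length of the rest is independent of $m$, because $O(d^*/\gamma^2)$ voters suffice.

This description does not approximate $f$ on the whole pooled sample. It does ensure that all votes with the same description are small on most of $Z$. So if any of them has large training margins, then most of one fixed set must have landed in the ghost sample, which is unlikely. Chaining over nets of increasing precision reduces the second part of the description to $O(dd^*/\gamma^2)$ bits, matching the lower bound.

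\section{The Sample Complexity of AdaBoost}\label{sec:main}

The lower bounds apply to all algorithms with the following two properties. AdaBoost has both, for every number of rounds.

\begin{properties}\label{prop}
(1) The output is a convex combination of hypotheses returned by the weak learner. (2) Every query is a distribution whose support is exactly the set of sampled points, with their true labels.
\end{properties}

We split Theorem~\ref{thm:main} into three statements. Throughout, $C$ is a sufficiently large universal constant.

\begin{theorem}\label{thm:first}
Let $\gamma,\eps,d,d^*$ be as in Theorem~\ref{thm:main}, put $L=\min\{\ln(1/\eps),d^*\}$, and let $m\le dL/(C\gamma^2\eps)$. There are a distribution $\dist$ and a $\gamma$-weak learner $\W$ for the all-ones concept, whose hypothesis set has VC-dimension at most $d$ and dual VC-dimension at most $d^*$, such that the following holds with probability at least $9/10$ over $S\sim\dist^m$. Every algorithm with Properties~\ref{prop}, run with $\W$, has error greater than $\eps$.
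\end{theorem}

\begin{theorem}\label{thm:second}
Let $d\ge4$ and $0<\gamma,\eps\le1/C$. There are a distribution $\dist$, a finite hypothesis set $\Hyp$ of VC-dimension at most $d$ and dual VC-dimension $O(\ln d)$, and a sample size $m=\Theta(d\ln(1/\eps)/(\gamma\eps))$ such that the following holds. Every exhaustive learner for $\Hyp$ is a $\gamma$-weak learner for the all-ones concept. With probability at least $9/10$ over $S\sim\dist^m$, every algorithm with Properties~\ref{prop}, run with any exhaustive learner, has error greater than $\eps$.
\end{theorem}

\begin{theorem}\label{thm:margin}
Let $\Hyp$ have VC-dimension at most $d\ge1$ and dual VC-dimension at most $d^*\ge1$. Fix any concept and distribution, and let $\theta,\eps,\delta\in(0,1)$. If
\[
m\ge\frac C\eps\left(\frac d\theta\ln\frac2\theta\,\ln\frac2\eps+\frac{dd^*}{\theta^2}+\ln\frac1\delta\right),
\]
then with probability at least $1-\delta$ over $S\sim\dist^m$, every $f\in\conv(\Hyp)$ with margin at least $\theta$ on all of $S$ has $\Loss_\dist(f)\le\eps$.
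\end{theorem}

The last two theorems assume no relation between $d$ and $\gamma$. They determine the coefficient of $\ln(1/\eps)/\eps$ as $\eps\to0$, up to a factor $O(\ln(1/\gamma))$, for every $d\ge4$.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
Theorems~\ref{thm:first} and~\ref{thm:second} give the two terms of \eqref{eq:lower}, and the larger term is at least half of the sum. If $\ln(1/\eps)\le d^*$, then \eqref{eq:upper} follows from \eqref{eq:oldupper}, which is \cite[Theorem~3]{Hog26} solved for the sample size. Otherwise it follows from Theorem~\ref{thm:margin} with $\theta=\gamma/2$ and $\delta=1/2$.

This proof of \eqref{eq:upper} does not use the condition on $\min\{d,d^*\}$, so the upper bound of the corollary follows with $d^*=2^{d+1}$. For its lower bound take $d^*=\lfloor e^{d/(3C)}\rfloor$. If $C'$ is large, then $d^*\ge d\ge C\ln(dd^*/\gamma)$, so Theorem~\ref{thm:main} applies.
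\end{proof}

The three theorems rest on two lemmas, proved in Section~\ref{sec:lemmas}. The first supplies the hypotheses for Theorem~\ref{thm:first}.

\begin{lemma}\label{lem:random}
Let $\Xs$ be finite, let $0<\beta\le1/2$, and let $k$ be an integer with $b:=\beta^2k\ge2$. Put $N=\lfloor e^{b/20000}\rfloor$. There is a random set $G$ of at most $N\lceil e^{6b}\rceil$ hypotheses, together with random subsets $G_Z\subseteq G$ indexed by the $k$-element sets $Z\subseteq\Xs$, such that for each fixed $Z$ the following hold except with probability at most
\begin{equation}\label{eq:fail}
2Ne^{-b/2}+|\Xs|e^{-N\beta^2/8}+e^{-k/1152}.
\end{equation}
\begin{enumerate}
\item[(i)] Some $f\in\conv(G_Z)$ is at least $\beta/2$ on all of $\Xs\setminus Z$.
\item[(ii)] Every $f\in\conv(G_Z)$ is negative on at least $k/24$ points of $Z$.
\end{enumerate}
\end{lemma}

The second lemma takes the place of a covering number. For a function $g$ and a nonempty finite set $Z$, write $\|g\|_Z=|Z|^{-1}\sum_{x\in Z}|g(x)|$.

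\begin{lemma}\label{lem:color}
For $d,d^*\ge1$ and $\theta\in(0,1)$ there is a positive integer $K=O((d/\theta)\ln(2/\theta))$ with the following property. Let $\Hyp$ be a hypothesis set on $[u]$, with $u\ge K$, of VC-dimension at most $d$ and dual VC-dimension at most $d^*$. Then the pairs $(f,Z)$ with $f\in\conv(\Hyp)$ and $\emptyset\ne Z\subseteq[u]$ can be colored with at most
\[
(eu/K)^K\exp\big(O(dd^*/\theta^2)\big)
\]
colors so that $\|f-f'\|_Z\le\theta/4$ whenever $(f,Z)$ and $(f',Z')$ have the same color.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
\textbf{Setting of parameters.}
Let
\[
\beta=4\gamma,\qquad k=\lfloor d/(10\beta^2)\rfloor,\qquad q=\lfloor e^{L/4}\rfloor,\qquad p=25\eps/k.
\]
Then $b=\beta^2k$ lies in $[d/20,d/10]$. The domain consists of $kq$ ordered \emph{light} points of probability $p$ each, and one more point carrying the remaining probability. This is possible because $kqp\le25\eps^{3/4}<1$. Let $\Hyp$ consist of the set $G$ from Lemma~\ref{lem:random} and the constant hypothesis $1$.

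\medskip\noindent\textbf{Bounded dimensions.}
We have $|\Hyp|\le3e^{6.1b}\le3e^{0.61d}\le2^d$, so the VC-dimension is at most $d$. Since $d^*\ge C\ln(d/\gamma)$, the dual VC-dimension is at most
\[
\log_2|\Xs|\le\log_2(2k)+\frac{L}{4\ln2}\le d^*.
\]

\medskip\noindent\textbf{The weak learner.}
Given $Q$, the learner checks whether at least $k$ light points lie outside the support of $Q$. If so, it lets $Z$ be the first $k$ of them and returns the first $g\in G_Z$ with $\E_Q[g]\ge2\gamma$, if one exists. In all other cases it returns the constant $1$. This is a $\gamma$-weak learner for every outcome of the random construction.

\medskip\noindent\textbf{Unsampled points.}
As $C$ is large, $L$ is large enough that $q\ge2e^{L/5}$, and $m\le kL/(250\eps)=L/(10p)$. A light point is therefore missed by $S$ with probability
\[
(1-p)^m\ge e^{-2pm}\ge e^{-L/5}\ge2/q.
\]
The number of missed light points thus has mean at least $2k$. Its variance is at most its mean, because $(1-2p)^m\le(1-p)^{2m}$. By Chebyshev's inequality, at least $k$ light points are missed except with probability $2/k$. Let $Z$ be the first $k$ of them.

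\medskip\noindent\textbf{The error.}
The set $Z$ is independent of the randomness in Lemma~\ref{lem:random}. From $d\ge C\ln(dd^*/\gamma)$ we get $N\beta^2/8\ge\gamma^2e^{d/400000}\ge2d^*$, so the middle term of \eqref{eq:fail} is at most $e^{-d^*}$. The other two terms are $e^{-\Omega(d)}$. Hence, with probability at least $9/10$ over both $S$ and the construction, $Z$ exists and satisfies (i) and (ii). Fix an outcome of the construction for which this has probability at least $9/10$ over $S$.

For such an $S$, every query $Q$ of an algorithm with Properties~\ref{prop} leads to this same $Z$ and is supported outside it. By (i), some $g\in G_Z$ has $\E_Q[g]\ge\beta/2=2\gamma$. So all answers lie in $G_Z$ and the output lies in $\conv(G_Z)$. By (ii), its error is at least $pk/24>\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
\textbf{The construction.}
Let $n=2r+1$ be the largest odd integer not exceeding $1/(4\gamma)$, and put
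\[
s=\lfloor(d-2)/2\rfloor,\qquad k=ns,\qquad q=\lceil\eps^{-1/2}\rceil,\qquad p=17\eps/k.
\]
The domain is $(\mathbb Z_n\times[s]\times[q])\cup\{\star\}$. Each triple has probability $p$ and $\star$ has the rest, which is possible because $kqp\le34\sqrt\eps<1$. \emph{Cell} $i$ is the set $\{i\}\times[s]\times[q]$. It consists of the $s$ \emph{blocks} $\{(i,j)\}\times[q]$.

Let $a_i$ be $1$ on $\star$ and on the cells $i,i+1,\dots,i+r$, and $-1$ on the other $r$ cells. For $v\in[q]^s$, obtain $h_{i,v}$ from $a_i$ by changing the value to $-1$ at the points $(i,j,v_j)$ for $j\in[s]$. Let $\Hyp$ be the set of all $h_{i,v}$.

The uniform average of $\Hyp$ equals $1$ at $\star$ and $1/n-2/(nq)\ge1/(2n)\ge2\gamma$ elsewhere. So for every $Q$ some $h\in\Hyp$ has $\E_Q[h]\ge2\gamma$, and exhaustive learners are $\gamma$-weak learners.

\medskip\noindent\textbf{Bounded dimensions.}
Let $A$ be shattered. Some hypothesis is negative on all of $A$, so a subset $A'$ with $|A'|\ge|A|-s$ lies in $r$ consecutive cells. Order $A'$ along these cells. If $|A'|\ge3$, take $h_{i,v}$ that is positive on the first and last points of $A'$ and negative on the others. Then $a_i$ is positive on the first and last points. Its $r$ consecutive negative cells do not fit strictly between them, so $a_i$ is positive on all of $A'$. Hence $|A'|\le s+2$ in all cases, and $|A|\le2s+2\le d$.

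Any $t$ of the functions $a_i$ cut the cycle into at most $2t$ arcs. Counting the changed points and $\star$, any $t$ hypotheses produce at most $2t+ts+1$ sign patterns. The dual VC-dimension is therefore $O(\ln d)$.

\medskip\noindent\textbf{Unsampled points.}
Let $m$ be the least integer with $\lambda:=q(1-p)^m\le1/2$. Then $\lambda\ge1/4$ and $m=\Theta(p^{-1}\ln q)=\Theta(d\ln(1/\eps)/(\gamma\eps))$. For $t=1,2$, let $B_t$ be the number of blocks with at least $t$ unsampled points. Since $\binom q2(1-2p)^m\le\lambda^2/2$, the Bonferroni inequalities give $\E B_1\ge(\lambda-\lambda^2/2)k$ and $\E B_2\le\lambda^2k/2$. Thus
\[
\E[B_1-B_2]\ge(\lambda-\lambda^2)k\ge3k/16.
\]
Multinomial counts are negatively associated \cite{JP83}, so nonincreasing functions of disjoint sets of counts have nonpositive covariance. Each $B_t$ therefore has variance at most $k/4$, and deviates from its mean by $k/32$ or more with probability at most $256/k$. Call a block \emph{marked} if it has exactly one unsampled point. With probability at least $1-512/k\ge9/10$, there are at least $k/8$ marked blocks. Fix such a sample.

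\medskip\noindent\textbf{The error.}
For every query $Q$,
\[
\E_Q[h_{i,v}]=\E_Q[a_i]-2\sum_{j=1}^sQ(i,j,v_j).
\]
In a marked block, the unsampled point is the only one with $Q$-mass zero. So whenever an exhaustive learner returns a hypothesis with first index $i$, that hypothesis is negative at the unsampled point of every marked block of cell $i$.

Let $f$ be the output, let $w_i$ be its total weight on hypotheses with first index $i$, and let $F(i)$ be the value of $\sum_lw_la_l$ on cell $i$. The function $a_l$ is positive on cell $i$ exactly for $l\in\{i-r,\dots,i\}$, and on cell $i+r$ exactly for $l\in\{i,\dots,i+r\}$. These two sets cover $\mathbb Z_n$ and meet only in $i$, so
\[
F(i)+F(i+r)=2w_i.
\]
At the unsampled point $z$ of a marked block of cell $i$ we thus have $f(z)=F(i)-2w_i=-F(i+r)$. If $F(i+r)\ge0$, then all these points are errors. If $F(i+r)<0$, then all $sq$ points of cell $i+r$ are errors, because $h_{l,v}\le a_l$ pointwise.

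In either case, the number of errors in cells $i$ and $i+r$ together is at least the number of marked blocks in cell $i$. Summing over $i$ counts each cell twice. So $f$ errs on at least $k/16$ triples, and $\Loss_\dist(f)\ge pk/16>\eps$.
\end{proof}

If ties are broken lexicographically, then the first unsampled point of a block can serve as $z$. In that case the same instance also works for all smaller sample sizes.

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
\textbf{The ghost sample.}
Let $\ell=\lceil\eps m/2\rceil$. Since $\eps m\ge8$, Chebyshev's inequality shows that a fixed $f$ with $\Loss_\dist(f)>\eps$ errs on at least $\ell$ of $m$ fresh examples with probability at least $1/2$. Draw $2m$ independent examples and a uniformly random set $I\subseteq[2m]$ of size $m$. The failure probability in the theorem is at most $2\Pr[\mathcal E]$, where $\mathcal E$ is the event that some $f\in\conv(\Hyp)$ has margin at least $\theta$ on the examples indexed by $I$ and errs on at least $\ell$ of the others.

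Condition on the $2m$ examples and view the hypotheses as functions on $[2m]$. This increases neither dimension. Only $I$ remains random.

\medskip\noindent\textbf{One set for each color.}
For every $f$ with at least $\ell$ errors in $[2m]$, choose a set $Z_f$ of exactly $\ell$ of them. Color the pairs $(f,Z_f)$ by Lemma~\ref{lem:color} with $u=2m\ge K$. For each color that occurs, fix one such pair as its representative. None of these choices depends on $I$.

Suppose that $f$ witnesses $\mathcal E$, and let $(f_0,Z_0)$ represent the color of $(f,Z_f)$. At every index in $Z_0\cap I$, the margin of $f$ is at least $\theta$ and that of $f_0$ is at most $0$. Hence
\[
\theta\,|Z_0\cap I|/\ell\le\|f-f_0\|_{Z_0}\le\theta/4,
\]
that is, $|Z_0\cap I|\le\ell/4$. For a fixed $Z_0$, Hoeffding's inequality for sampling without replacement bounds the probability of this by $e^{-\ell/8}\le e^{-\eps m/16}$.

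\medskip\noindent\textbf{The union bound.}
From $\ln x\le x-1$ at $x=\eps m/(32K)$ we get $K\ln(2em/K)\le\eps m/32+K\ln(64/\eps)$. Summing over the colors gives
\[
2\Pr[\mathcal E]\le2\exp\left(K\ln\frac{64}{\eps}+O\left(\frac{dd^*}{\theta^2}\right)-\frac{\eps m}{32}\right)\le\delta
\]
by the assumption on $m$.
\end{proof}

\section{Proof of Lemmas}\label{sec:lemmas}

We start with the coloring lemma, on which the improved upper bound depends.

\begin{proof}[Proof of Lemma~\ref{lem:color}]
\textbf{Nets.}
Let $R$ be the least integer with $2^{-R}\le\theta/32$, so that $2^R<64/\theta$. Let $k_r=\lceil C_1dr2^r\rceil$ for a large constant $C_1$, and put $K=\sum_{r=1}^Rk_r=O((d/\theta)\ln(2/\theta))$. Consider sequences $Y=(Y_1,\dots,Y_R)$ of subsets of $[u]$ with $|Y_r|\le k_r$. Say that $Y$ \emph{fits} $Z$ if, for each $r$, any two hypotheses that agree on $Y_r$ disagree on at most $2^{-r}|Z|$ points of $Z$.

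Every nonempty $Z$ is fitted by some $Y$. Indeed, the disagreement sets of pairs of hypotheses have VC-dimension $O(d)$, and we may take for $Y_r$ a net with $\eta=2^{-r}$ for the uniform measure on $Z$.

A sequence $Y$ is specified by its union, which has at most $K$ points, and by $R$ subsets of this union. So there are at most $(eu/K)^K2^{KR}$ sequences, where $KR=O((d/\theta)\ln^2(2/\theta))=O(d/\theta^2)$.

For each $Y$ we will construct a map $f\mapsto\hat f_Y$ on $\conv(\Hyp)$ that takes at most $\exp(O(dd^*/\theta^2))$ values and satisfies
\begin{equation}\label{eq:goal}
\|f-\hat f_Y\|_Z\le\theta/8\qquad\text{for every $f$ and every $Z$ that $Y$ fits.}
\end{equation}
This suffices. Color $(f,Z)$ by $(Y,\hat f_Y)$, where $Y$ is a chosen sequence that fits $Z$. If $(f',Z')$ has the same color, then \eqref{eq:goal} applies to both $f$ and $f'$ on $Z$ with the same approximating function, and so $\|f-f'\|_Z\le\theta/4$.

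\medskip\noindent\textbf{Chaining.}
Fix $Y$, put $Y_0=\emptyset$, and order the finite set $\Hyp$. Let $\pi_rh$ be the first hypothesis that agrees with $h$ on $Y_r$. In particular $\pi_0h$ is a fixed hypothesis $h_0$. Let $\Delta_rh=\pi_rh-\pi_{r-1}h$, a function with values in $\{-2,0,2\}$. If $Y$ fits $Z$, then $h$ and $\pi_rh$ differ on at most a $2^{-r}$ fraction of $Z$ for each $0\le r\le R$. Consequently,
\begin{equation}\label{eq:sparse}
\|h-\pi_Rh\|_Z\le\theta/16\qquad\text{and}\qquad|\{x\in Z:\Delta_rh(x)\ne0\}|\le3\cdot2^{-r}|Z|.
\end{equation}

For $x\in[u]$ and $\sigma\in\{-2,2\}$, let $A^r_{x,\sigma}=\{h\in\Hyp:\Delta_rh(x)=\sigma\}$. For fixed $r$, these subsets of $\Hyp$ form a family of VC-dimension $O(d^*)$. To see this, take $t\ge d^*$ hypotheses. The trace of $A^r_{x,\sigma}$ on them is determined by $\sigma$ and by the values at $x$ of their images under $\pi_r$ and $\pi_{r-1}$. These images are at most $2t$ members of $\Hyp$. Sauer's lemma for the dual class thus allows at most $2(2et/d^*)^{d^*}$ traces, which is less than $2^t$ once $t/d^*$ exceeds a constant.

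Write $f=\E_{h\sim\mu}[h]$ for a probability measure $\mu$ on $\Hyp$, and let $\rho_r=\theta2^r/(320r^2)\le1/5$. Take a relative approximation $\mu_r$ of $\mu$ for this family, with $\eta=2^{-r}$ and $\rho=\rho_r$. It is uniform on a multiset of at most
\[
N_r=O(d^*r2^r/\rho_r^2)=O(d^*r^52^{-r}/\theta^2)
\]
hypotheses. Define
\[
\hat f_Y=h_0+\sum_{r=1}^R\E_{h\sim\mu_r}[\Delta_rh].
\]
This definition does not involve $Z$.

\medskip\noindent\textbf{Establishing \eqref{eq:goal}.}
For every $x\in[u]$,
\[
\big|\E_\mu[\Delta_rh(x)]-\E_{\mu_r}[\Delta_rh(x)]\big|
\le2\sum_{\sigma}\big|\mu(A^r_{x,\sigma})-\mu_r(A^r_{x,\sigma})\big|
\le2\rho_r\Big(\Pr_{h\sim\mu}[\Delta_rh(x)\ne0]+2\cdot2^{-r}\Big).
\]
If $Y$ fits $Z$, then by \eqref{eq:sparse} the average of the right-hand side over $x\in Z$ is at most $10\rho_r2^{-r}=\theta/(32r^2)$. Since $f=h_0+\sum_r\E_\mu[\Delta_rh]+\E_\mu[h-\pi_Rh]$, we obtain
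\[
\|f-\hat f_Y\|_Z\le\sum_{r\ge1}\frac{\theta}{32r^2}+\frac\theta{16}\le\frac\theta8.
\]

\medskip\noindent\textbf{Counting.}
The function $\Delta_rh$ is determined by the values of $h$ on $Y_r\cup Y_{r-1}$. By Sauer's lemma there are at most $(2ek_r/d)^d=e^{O(dr)}$ such functions, and hence at most $e^{O(drN_r)}$ averages of up to $N_r$ of them. The logarithm of the number of possible $\hat f_Y$ is therefore
\[
O\Big(\sum_{r=1}^RdrN_r\Big)=O\Big(\frac{dd^*}{\theta^2}\sum_{r\ge1}r^62^{-r}\Big)=O\Big(\frac{dd^*}{\theta^2}\Big).\qedhere
\]
\end{proof}

It remains to construct the random hypothesis set. For item (ii) we follow the small-ball method of Koltchinskii and Mendelson \cite{KM15}. The concentration and Rademacher inequalities used below can be found in \cite{SB14}.

\begin{proof}[Proof of Lemma~\ref{lem:random}]
\textbf{Reversing the bias on $Z$.}
Let $M=\lceil e^{6b}\rceil$. The set $G$ consists of hypotheses $g_{j,l}$ for $j\in[N]$ and $l\in[M]$, whose values are independent signs of mean $\beta$. Also draw independent uniform variables $\tau_{j,l}\in[0,1]$.

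Fix $Z$. Let $\nu$ be the law of a hypothesis with independent values of mean $-\beta$ on $Z$ and mean $\beta$ elsewhere. With $\Sigma(g)=\sum_{z\in Z}g(z)$, the density of $\nu$ with respect to the law of $g_{j,l}$ is
\[
\Lambda(g)=\left(\frac{1-\beta}{1+\beta}\right)^{\Sigma(g)}.
\]
Let $B=\{g:\Sigma(g)\ge-2\beta k\}$. Hoeffding's inequality gives $\nu(B)\ge1-e^{-b/2}\ge1/2$. Since $\ln\frac{1+\beta}{1-\beta}\le\frac52\beta$ for $\beta\le1/2$, we have $\Lambda\le e^{5b}$ on $B$.

\emph{Accept} the pair $(j,l)$ if $g_{j,l}\in B$ and $\tau_{j,l}\le e^{-5b}\Lambda(g_{j,l})$. This happens with probability $e^{-5b}\nu(B)\ge e^{-5b}/2$, and an accepted hypothesis has law $\nu(\,\cdot\mid B)$. Let $g_j$ be $g_{j,l}$ for the first accepted $l$, or $g_{j,1}$ if there is none. Put $G_Z=\{g_1,\dots,g_N\}$.

For a given $j$, no pair is accepted with probability at most $\exp(-e^b/2)\le e^{-b/2}$. So the law of $g_j$ is within total variation distance $2e^{-b/2}$ of $\nu$. The $g_j$ are independent. At the cost of the first term of \eqref{eq:fail}, we may therefore assume that they are independent draws from $\nu$.

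\medskip\noindent\textbf{Item (i).}
By Hoeffding's inequality, $N^{-1}\sum_jg_j(x)<\beta/2$ has probability at most $e^{-N\beta^2/8}$ for each $x\notin Z$. A union bound gives the second term of \eqref{eq:fail}.

\medskip\noindent\textbf{Item (ii).}
The vectors $\xi_z=(g_1(z),\dots,g_N(z))$ for $z\in Z$ are independent copies of a vector $\xi$ of independent signs of mean $-\beta$. Fix a probability vector $w$ and let $V=\langle w,\xi\rangle+\beta$, which has mean zero. Each centered sign has variance $1-\beta^2$ and fourth moment $(1-\beta^2)(1+3\beta^2)\le3(1-\beta^2)^2$. Thus $\E V^4\le3(\E V^2)^2$. H\"older's inequality and the Cauchy--Schwarz inequality now give
\[
\frac{\E V^2}{3}\le\frac{(\E V^2)^3}{\E V^4}\le(\E|V|)^2=4\big(\E[-V\mathbf 1_{V<0}]\big)^2\le4\,\E V^2\,\Pr[V<0].
\]
Hence $\Pr[\langle w,\xi\rangle<-\beta]\ge1/12$.

Let $\psi$ equal $1$ on $(-\infty,-\beta]$, equal $0$ on $[0,\infty)$, and be linear in between. It is $(1/\beta)$-Lipschitz, and $\E\psi(\langle w,\xi\rangle)\ge1/12$ for every probability vector $w$. Define
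\[
\Phi=\sup_w\Big(\E\psi(\langle w,\xi\rangle)-\frac1k\sum_{z\in Z}\psi(\langle w,\xi_z\rangle)\Big).
\]
With independent uniform signs $\sigma_z$, symmetrization, the contraction inequality and Massart's lemma yield
\[
\E\Phi\le\frac2\beta\,\E\max_{j\le N}\frac1k\sum_{z\in Z}\sigma_zg_j(z)\le\frac2\beta\sqrt{\frac{2\ln N}{k}}\le\frac1{50}.
\]
Changing one $\xi_z$ changes $\Phi$ by at most $1/k$. By McDiarmid's inequality, $\Phi\le1/24$ except with probability $e^{-2k/48^2}=e^{-k/1152}$. In that case $\sum_{z\in Z}\psi(f(z))\ge k/24$ for every $f\in\conv(G_Z)$. Since $\psi(t)\le\mathbf 1_{t<0}$, item (ii) follows.
\end{proof}

\section{Conclusion}

We have extended the lower bound for AdaBoost to arbitrarily small errors and shown that the result is tight within a factor $O(\ln(1/\gamma))$. It is tight within a constant factor whenever $\ln(1/\eps)\le d^*/(\gamma\ln(1/\gamma))$. The overhead of AdaBoost over an optimal learner has two sources. One contributes a factor $\ln(1/\eps)$ but is capped by the dual VC-dimension. The other contributes about $\gamma\ln(1/\eps)$, is never capped, and is present even with an exhaustive weak learner.

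Three questions remain open. We do not know whether the factor $\ln(1/\gamma)$, which comes from the size of the nets in Lemma~\ref{lem:color}, can be removed. Our proof of the first term of \eqref{eq:lower} uses an adversarial weak learner, and we do not know whether that term also holds for exhaustive ones. Finally, we have not determined what replaces the first term when $d$ or $d^*$ is much smaller than $\ln(1/\gamma)$.

\begin{thebibliography}{99}
\small
\bibitem{AGHM21} N.~Alon, A.~Gonen, E.~Hazan and S.~Moran. Boosting simple learners. \emph{STOC}, 2021.
\bibitem{Ass83} P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier} 33, 1983.
\bibitem{AO07} P.~Auer and R.~Ortner. A new PAC bound for intersection-closed concept classes. \emph{Machine Learning} 66, 2007.
\bibitem{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM} 36, 1989.
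\bibitem{BHMZ20} O.~Bousquet, S.~Hanneke, S.~Moran and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.
\bibitem{Bre99} L.~Breiman. Prediction games and arcing algorithms. \emph{Neural Computation} 11, 1999.
\bibitem{CLZ26} A.~da~Cunha, K.~G.~Larsen and L.-Y.~Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.
\bibitem{FS97} Y.~Freund and R.~E.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences} 55, 1997.
\bibitem{GKLMN19} A.~Gr{\o}nlund, L.~Kamma, K.~G.~Larsen, A.~Mathiasen and J.~Nelson. Margin-based generalization lower bounds for boosted classifiers. \emph{NeurIPS}, 2019.
\bibitem{HS11} S.~Har-Peled and M.~Sharir. Relative $(p,\eps)$-approximations in geometry. \emph{Discrete \& Computational Geometry} 45, 2011.
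\bibitem{HW87} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete \& Computational Geometry} 2, 1987.
\bibitem{Hog26} M.~M.~H{\o}gsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.
\bibitem{HL25} M.~M.~H{\o}gsgaard and K.~G.~Larsen. Improved margin generalization bounds for voting classifiers. \emph{COLT}, 2025.
\bibitem{HLR23} M.~M.~H{\o}gsgaard, K.~G.~Larsen and M.~Ritzert. AdaBoost is not an optimal weak to strong learner. \emph{ICML}, 2023. arXiv:2301.11571.
\bibitem{JP83} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Annals of Statistics} 11, 1983.
\bibitem{KM15} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}, 2015.
\bibitem{LR22} K.~G.~Larsen and M.~Ritzert. Optimal weak to strong learning. \emph{NeurIPS}, 2022.
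\bibitem{LS25} K.~G.~Larsen and N.~Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.
\bibitem{LLS01} Y.~Li, P.~M.~Long and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences} 62, 2001.
\bibitem{MY16} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM} 63, 2016.
\bibitem{SFBL98} R.~E.~Schapire, Y.~Freund, P.~Bartlett and W.~S.~Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Annals of Statistics} 26, 1998.
\bibitem{SB14} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.
\end{thebibliography}

\end{document}
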